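\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\tr}{^\top}
\newcommand{\toP}{\overset{\mathbb{P}}{\rightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Likelihood inference for the non-stationary Hawkes process with an unobserved past}
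\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hawkes process is usually fitted by maximum likelihood as if no event had occurred before the observation window. We study a subcritical process that has run since the infinite past and is observed on $[0,n]$. Its baseline is a spline of fixed degree and knots on the window, and an unknown function between two given bounds before it. The kernel belongs to a bounded, smooth and identifiable parametric family. If it decays like $t^{-1-\gamma}$ with $\gamma>1/2$, the usual estimator keeps its empty-history normal limit. If $\gamma<1/2$, the range commonly reported for earthquakes and financial data, that estimator has a bias of order $n^{-\gamma}$ even for a stationary past. We determine what can still be learned in this range. For completely monotone kernels, a likelihood estimator with a polylogarithmic number of extra parameters estimates the kernel at rate $n^{-1/2}$ and attains the local asymptotic minimax bound. This bound is the one for an unrestricted baseline, even if the baseline on the window is known. For the generalised Pareto (Omori) kernel, the minimax error for the baseline is asymptotic to a constant multiple of $(n\log^2n)^{-\gamma}$. We identify the constant through an extremal problem for entire functions of exponential type, and attain it without knowing the kernel parameters.
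\end{abstract}

\section{Introduction}\label{sec:intro}

The point process of Hawkes \cite{hawkes} describes events that raise the chance of further events. Its intensity is
\begin{equation}\label{eq:classical}
\lambda_t=\nu+\int_{-\infty}^{t-}g(t-s)\rmd N_s,
\end{equation}
where $\nu$ is the baseline and $g\ge0$ is the excitation kernel. The integral $\eta$ of $g$ is the branching ratio. A main purpose of fitting the model is to divide the observed activity into an exogenous part, described by $\nu$, and an endogenous part, described by $g$.

The integral in \eqref{eq:classical} runs over the infinite past, whereas data cover a finite window. For the stationary process, Ogata \cite{ogata} gave conditions under which the missing part of the integral can be dropped from the likelihood. The theory for time-varying baselines instead starts the process empty when the window opens. This is so in Chen and Hall \cite{chenhall}. It is also so in Kwan, Chen and Dunsmuir \cite{kcd}, who obtain consistency and asymptotic normality of the maximum likelihood estimator (MLE) for non-exponential kernels, and in the extension to time-varying branching ratios by Deschatre, Gruet and Lotz \cite{dgl}.

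Earthquakes and trades do not begin when the record does, and their fitted kernels decay slowly. If $g(t)$ is of order $t^{-1-\gamma}$, the reported values of $\gamma$ are commonly below $1/2$ \cite{utsu,hardiman}. The past then contributes of the order of $n^{1-\gamma}$ events to a window of length $n$, which exceeds the sampling error. Seismologists know that such orphaned aftershocks are mistaken for background activity \cite{wang}, and van der Elst \cite{elst} corrects for their expected number. A correction of this kind needs the rate of past events. Once the baseline may vary in time, the window does not reveal that rate.

In this paper we take the model of \cite{kcd} with a spline baseline and give it a past, during which the baseline is an arbitrary function with values in $[\mu_-,\mu_+]$. Under the regularity conditions of Section~\ref{sec:ergodic}, we prove three results.
\begin{enumerate}[label=(\arabic*)]
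\item The MLE that ignores the past keeps its normal limit when $\gamma>1/2$. When $\gamma<1/2$ and the past is stationary, its error multiplied by $n^\gamma$ converges to a non-zero vector (Theorem~\ref{thm:usual}).
\item For completely monotone kernels, enlarging the baseline model gives an asymptotically normal estimator of the kernel at rate $n^{-1/2}$, uniformly over the past. When $\gamma<1/2$, its covariance cannot be improved, even if the baseline on the window is known and the past is arbitrarily close to stationary (Theorem~\ref{thm:kernel}).
\item For $g(t)=\eta\gamma c^\gamma(c+t)^{-1-\gamma}$ with $\gamma<1/2$, and splines of degree $p$, the minimax error for the baseline is asymptotic to
\begin{equation}\label{eq:rate}
R_n=\frac{(\mu_+-\mu_-)\,\eta\gamma}{2(1-\eta)}\;\mathcal A_p(\gamma)
\left\{\frac{\pi^2c}{(1-2\gamma)^2\,n\log^2n}\right\}^{\gamma}
\end{equation}
(Theorem~\ref{thm:baseline}). Here
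\begin{equation}\label{eq:A}
\mathcal A_p(\gamma)=\inf_{f\in\mathcal E_p}\int_\R|f(z)|\,|z|^{2\gamma-1}\rmd z,
\end{equation}
and $\mathcal E_p$ is the set of even entire functions of exponential type at most one that are real on $\R$ and satisfy $f(z)=1+O(z^{2p+2})$ at the origin.
\end{enumerate}
The last two results have a common cause: the excitation left by the past is an analytic function of time. It can therefore be modelled with few parameters, which rescues the kernel. Separating it from the baseline, however, is a problem of analytic continuation. Roughly speaking, the effect of events older than $n\log^2n$ cannot be told from a constant.

The closest earlier work is the following. Horst and Xu \cite{horstxu} found the threshold $\gamma=1/2$ in the central limit theorem for the count of a process started empty, and result (1) is its counterpart for the MLE. Herrera-Mar\'in \cite{hm1} obtains the minimax rate $n^{-\gamma/(2\gamma+1)}$ for the branching ratio of a stationary process with a nonparametric completely monotone kernel. The past is unobserved there too, but it enters as a negligible boundary term, and the difficulty comes from the unknown tail of the kernel. The same author notes that the effect of an unobserved past on the information is open in a nearly unstable regime \cite{hm2}. We are not aware of earlier efficiency bounds or minimax rates in which the past is the nuisance parameter. Our proofs borrow the link between minimax estimation and optimal recovery \cite{donoho}, the use of strips to quantify analytic continuation \cite{trefethen}, and the Hellinger analysis of likelihoods for counting processes \cite{geer}. Applying Poincar\'e inequalities to the Poisson process of clusters is also not new; see \cite{hm1}.

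The rest of the paper proceeds as follows. Section~\ref{sec:setup} defines the model and the estimators. Section~\ref{sec:ergodic} gives an ergodic theorem and describes the excitation left by the past. Section~\ref{sec:inference} contains the three main theorems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:prep} collects basic estimates, Appendix~\ref{app:tech} proves the technical results, and Appendix~\ref{app:extremal} treats the analytic continuation problem.

\section{Setup and notation}\label{sec:setup}

Let $g(\cdot;\theta)\ge0$, $\theta\in\Theta\subset\R^d$, be kernels with branching ratios $\eta(\theta)<1$. Fix an integer $p\ge0$ and a partition of $[0,1]$ into finitely many non-degenerate intervals, called cells. Let $\Sp$ be a linear space of functions that are polynomials of degree at most $p$ on each cell, and suppose that $\Sp$ contains every polynomial of degree at most $p$. The B-spline model of \cite{kcd} is an example. We write $B(x)$ for a column vector of basis functions of $\Sp$.

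Let $N$ be the Hawkes process on $(-\infty,n]$ with kernel $g(\cdot;\theta)$, baseline $\mu(t)$ for $t<0$, and baseline $\nu(t/n)$ for $t\in[0,n]$, where $\nu\in\Sp$. On the window its intensity is
\[
\lambda_t=\nu(t/n)+e(t)+a_t(\theta),
\]
where
\[
a_t(\theta)=\int_{[0,t)}g(t-s;\theta)\rmd N_s,\qquad
e(t)=\int_{(-\infty,0)}g(t-s;\theta)\rmd N_s .
\]
Only the restriction of $N$ to $[0,n]$ is observed, and its law is denoted by $\PP^n_{\theta,\nu,\mu}$. The choice $\mu\equiv0$ gives the infill model of \cite{kcd} on its stretched time scale. We put $\rmd M_t=\rmd N_t-\lambda_t\rmd t$.

For an interval $J\subset[0,1]$ and a function $v$ on $J$, let $\lambda_t(\theta,v)=v(t/n)+a_t(\theta)$ and
\[
\mathcal L^n(\theta,v)=\int_{nJ}\log\lambda_t(\theta,v)\rmd N_t-\int_{nJ}\lambda_t(\theta,v)\rmd t .
\]
We maximise $\mathcal L^n$ over $\theta\in\Theta$ and over $v$ in a linear space $V$, subject to $\underline\nu/2\le v\le2\bar\nu$. The bounds are those of condition [C1] below. There are two choices of $(J,V)$.
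\begin{itemize}
\item The \emph{usual estimator} $(\tilde\theta^n,\tilde\nu^n)$ takes $J=[0,1]$ and $V=\Sp$.
\item The \emph{enlarged estimator} $(\hat\theta^n,\hat v^n)$ takes $J=[\delta_n,1]$ with $\delta_n=1/\log n$. Its space $V$ consists of all functions on $J$ that are polynomials of degree at most $D_n=\lceil\log^3n\rceil$ on each cell.
\end{itemize}

Fix a reference point $(\theta^*,\nu^*)$, and put $\eta^*=\eta(\theta^*)$ and $G(t)=\int_t^\infty g(s;\theta^*)\rmd s$. Let $\E_x$ denote expectation for the stationary process with kernel $g(\cdot;\theta^*)$ and constant baseline $\nu^*(x)$. Under $\E_x$, we write $\lambda$ for the intensity at time $0$ and $\dot\lambda=\int_{(-\infty,0)}\partial_\theta g(-s;\theta^*)\rmd N_s$. With $y^{\otimes2}=yy\tr$, define
\begin{gather*}
\iota(x)=\E_x[1/\lambda],\qquad r(x)=\E_x[\dot\lambda/\lambda]/\iota(x),\\
\Gamma=\int_0^1\E_x\left[\frac1\lambda\binom{B(x)}{\dot\lambda}^{\otimes2}\right]\rmd x,\qquad
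\Gamma_0=\int_0^1\E_x\left[\frac{(\dot\lambda-r(x))^{\otimes2}}{\lambda}\right]\rmd x .
\end{gather*}
The matrix $\Gamma$ is the information matrix of \cite{kcd}. The matrix $\Gamma_0$ is the information about $\theta$ that remains after projecting out all perturbations of the baseline.

The letter $K$ denotes a finite constant, and $\ell_n$ denotes a factor $K(\log n)^k$ with an absolute exponent $k$. Both may change from line to line. In particular, for both estimators,
\begin{equation}\label{eq:sieve}
\dim V\le\ell_n,\qquad \|v\|_\infty\le\ell_n\|v\|_{L^2(J)}\quad(v\in V),
\end{equation}
as is seen by expanding $v$ in Legendre polynomials on each cell.

\section{Asymptotic Ergodicity}\label{sec:ergodic}

The following two conditions are assumed throughout.
\begin{enumerate}[label={[C\arabic*]}]
\item There are constants $0<\underline\nu<\bar\nu<\infty$ and $0\le\mu_-<\mu_+<\infty$ such that $\nu\in\Sp$ takes values in $[\underline\nu,\bar\nu]$, and $\mu$ is measurable with values in $[\mu_-,\mu_+]$.
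\item The set $\Theta$ is compact and convex, $\theta^*$ is an interior point, and $\sup_\Theta\eta<1$. The kernel is three times continuously differentiable in $\theta$, and $|\partial_\theta^jg(t;\theta)|\le\bar g(t)$ for $0\le j\le3$, where $\bar g$ is positive, bounded, non-increasing and integrable. Distinct parameters give distinct elements of $L^1$, and the components of $\partial_\theta g(\cdot;\theta)$ are linearly independent in $L^1$ for each $\theta$.
\end{enumerate}
Under these conditions $\Gamma$ and $\Gamma_0$ are positive definite. Indeed, by \eqref{eq:varlow} below, $z\tr\dot\lambda$ has positive variance for every $z\ne0$.

Given the past, $N$ is a Hawkes process on $[0,n]$ with empty history and the deterministic baseline $\nu(t/n)+e(t)$. Most of the analysis is done in this conditional model.

\begin{definition}
A sequence $(\theta_n,\nu_n,e_n)$ of conditional models is \emph{regular} if $\theta_n\to\theta^*$, $\nu_n\to\nu^*$ uniformly, and the functions $e_n\ge0$ are uniformly bounded with $\sup_{t\ge n\delta_n}e_n(t)\to0$.
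\end{definition}

We have $e(t)\le\int_{(-\infty,0)}\bar g(t-s)\rmd N_s$. This bound is non-increasing in $t$ and has mean at most $K\int_t^\infty\bar g$. Hence, for any sequence of past baselines $\mu_n$, the variables $\sup_te(t)$ are tight and $\sup_{t\ge n\delta_n}e(t)\toP0$. A limit in law or in probability that holds along every regular sequence therefore also holds under $\PP^n_{\theta_n,\nu_n,\mu_n}$.

The next result is a version of the ergodic theorem of \cite[Theorem~3.1]{kcd} that allows for the past and comes with a variance bound.

\begin{theorem}\label{thm:ergodic}
Along a regular sequence, let
\[
Y_t=\Big(y_n(t),\ \int_{[0,t)}f_n(t-s)\rmd N_s\Big),
\]
where $y_n$ and $f_n$ are deterministic and vector valued. Suppose that $|y_n|\le K$, $y_n(nx)\to y(x)$ for almost every $x$, $|f_n|\le K\bar g$, and $f_n\to f$ pointwise. Let $\Phi$ be continuously differentiable with a polynomially bounded gradient.
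\begin{enumerate}[label=(\roman*)]
\item For every deterministic $\phi$, $\ \Var\int_0^n\phi(t)\Phi(Y_t)\rmd t\le K\int_0^n\phi(t)^2\rmd t$.
\item The means $\E\Phi(Y_{nx})$ are uniformly bounded. For almost every $x$ they converge to $\bar\Phi(x)=\E_x\Phi\big(y(x),\int_{(-\infty,0)}f(-s)\rmd N_s\big)$.
\end{enumerate}
Consequently, if $\phi_n\to\phi$ in $L^2[0,1]$, then
\[
\frac1n\int_0^n\phi_n(t/n)\Phi(Y_t)\rmd t\toP\int_0^1\phi(x)\bar\Phi(x)\rmd x .
\]
\end{theorem}

All intensities on the window are at least $\underline\nu/2$. The theorem therefore applies to ratios with an intensity in the denominator, after changing $\Phi$ outside the range of $Y$.

We also need to know how the past affects the window. Write $\tilde e=e-\E e$.

\begin{proposition}\label{prop:past}
The mean intensity $m$ of the past satisfies $\mu_-\le(1-\eta)m\le\mu_+$, and
\[
\E e(t)=\int_0^\infty g(t+s;\theta)\,m(-s)\rmd s,\qquad \E\int_0^\infty\tilde e(t)^2\rmd t\le K .
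\]
Suppose that $\theta_n\to\theta^*$ and $\mu_n\to\mu$ pointwise. If the pasts with parameters $(\theta_n,\mu_n)$ and $(\theta^*,\mu)$ are built from the same Poisson embedding, then $\E\int_0^\infty(\tilde e_n-\tilde e)^2\rmd t\to0$.
\end{proposition}

Both results are proved in Appendix~\ref{app:tech}. The random part of $e$ is thus square integrable for every kernel that satisfies [C2]. It is the mean of $e$ that can be large.

\section{Parametric Inference}\label{sec:inference}

Some of the results need one or both of the following conditions.
\begin{enumerate}[label={[C\arabic*]},start=3]
\item Each $g(\cdot;\theta)$ is completely monotone, that is, a mixture of decaying exponentials.
\item As $t\to\infty$, $g(t;\theta^*)\sim\kappa t^{-1-\gamma}$ for some $\kappa>0$ and $0<\gamma<1/2$.
\end{enumerate}

One expansion serves both estimators. It is proved in Appendix~\ref{app:tech}.

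\begin{lemma}\label{lem:mle}
Consider either estimator along a regular sequence. Suppose that
\[
\nu_n(x)+e_n(nx)=v_n(x)+u_n(nx),\qquad x\in J,
\]
where $v_n\in V$, $\sup_J|v_n-\nu^*|\to0$ and $0\le u_n\le K$. Suppose also that $U_n=1+\int_{nJ}u_n^2\rmd t$ is $O(n^{1-\epsilon})$ for some $\epsilon>0$. Let $(\Delta\theta,\Delta v)$ be the estimator minus $(\theta_n,v_n)$. Then
\begin{equation}\label{eq:mlerate}
|\Delta\theta|+\|\Delta v\|_\infty=O_P\big(\ell_n\sqrt{U_n/n}\big).
\end{equation}
Put $\lambda^0_t=\lambda_t(\theta_n,v_n)$, $\dot a_t=\partial_\theta a_t(\theta_n)$ and $X_t=z\tr\dot a_t+\rho_n(t/n)$, where $z\in\R^d$ is fixed and $\rho_n\in V$ is deterministic with $\|\rho_n\|_\infty\le\ell_n$. Then
\begin{multline}\label{eq:expansion}
\int_{nJ}\frac{X_t}{\lambda^0_t}\big\{\dot a_t\tr\Delta\theta+\Delta v(t/n)\big\}\rmd t\\
=\int_{nJ}\frac{X_t}{\lambda^0_t}\rmd M_t+\int_{nJ}\frac{X_t}{\lambda^0_t}u_n(t)\rmd t+O_P(\ell_nU_n).
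\end{multline}
\end{lemma}

We use the martingale central limit theorem \cite[Section~II.5]{abgk} in the following form. If $H^n$ is predictable, $n^{-1}\int(H^n_t)^{\otimes2}\lambda_t\rmd t\toP\Sigma$ and $\E\int|H^n_t|^3\lambda_t\rmd t=o(n^{3/2})$, then $n^{-1/2}\int H^n_t\rmd M_t\toD\Nor(0,\Sigma)$. In each application the third moment is at most $n\ell_n$, by Lemma~\ref{lem:moments}.

\subsection{Ignoring the past}

Let $\xi^n$ be the error of the usual estimator. It consists of the coefficients of $\tilde\nu^n-\nu^*$ in the basis $B$, followed by $\tilde\theta^n-\theta^*$.

\begin{theorem}\label{thm:usual}
Assume [C1] and [C2], and fix $\mu$. The following hold under $\PP^n_{\theta^*,\nu^*,\mu}$.
\begin{enumerate}[label=(\roman*)]
\item If $G(t)=o(t^{-1/2})$, then $\sqrt n\,\xi^n\toD\Nor(0,\Gamma^{-1})$.
\item If [C4] holds and $\mu$ is a constant $\mu_0>0$, then
\[
n^\gamma\xi^n\toP\frac{\kappa\mu_0}{\gamma(1-\eta^*)}\,\Gamma^{-1}\int_0^1x^{-\gamma}\iota(x)\binom{B(x)}{r(x)}\rmd x\ne0 .
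\]
\end{enumerate}
\end{theorem}

\begin{proof}
Condition on the past. Almost surely, $(\theta^*,\nu^*,e)$ is regular and $\tilde e\in L^2(\R_+)$, so that $\int_0^n|\tilde e|\rmd t=o(\sqrt n)$. Also $\E e\le KG$. We apply Lemma~\ref{lem:mle} with $v_n=\nu^*$ and $u_n=e$, taking for $X_t$ each component of the vector formed by $B(t/n)$ and $\dot a_t$. Denote that vector by $X_t$ as well. Theorem~\ref{thm:ergodic} gives
\[
\{\Gamma+o_P(1)\}\xi^n=\frac1n\int_0^n\frac{X_t}{\lambda^0_t}\rmd M_t+\frac1n\int_0^n\frac{X_t}{\lambda^0_t}e(t)\rmd t+O_P(\ell_nU_n/n).
\]
By the same theorem, $\sqrt n$ times the first term on the right tends in law to $\Nor(0,\Gamma)$.

In case (i), $U_n=O(\log n)$ and $\int_0^ne\rmd t=o(\sqrt n)$. The last two terms are then $o_P(n^{-1/2})$.

In case (ii), $\E e=\mu_0G/(1-\eta^*)$. Hence $n^\gamma e(nx)$ converges in $L^2[0,1]$ to $\kappa\mu_0x^{-\gamma}/\{\gamma(1-\eta^*)\}$, and $U_n=O(n^{1-2\gamma})$. The first and third terms are $o_P(n^{-\gamma})$, and Theorem~\ref{thm:ergodic} gives the limit of $n^\gamma$ times the second. The limit is not zero, because $1\in\Sp$ and $\int_0^1x^{-\gamma}\iota(x)\rmd x>0$.
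\end{proof}

\subsection{Efficient estimation of the kernel}

Under [C4], the mean effect of the past is governed by the operator
\[
\T h(x)=\int_0^\infty(x+y)^{-1-\gamma}h(y)\rmd y,\qquad 0<x\le1 .
\]
If $|h|\le1$, then $|\T h(x)|\le x^{-\gamma}/\gamma$, which is square integrable.

\begin{theorem}\label{thm:kernel}
Assume [C1] and [C2].
\begin{enumerate}[label=(\roman*)]
\item Suppose that [C3] holds. Let $\theta_n\to\theta^*$, $\nu_n\to\nu^*$, and let $\mu_n$ be any past baselines. Then, under $\PP^n_{\theta_n,\nu_n,\mu_n}$,
\[
\sqrt n(\hat\theta^n-\theta_n)\toD\Nor(0,\Gamma_0^{-1}).
\]
\item Suppose that [C4] holds, and let $\mu_0\in(\mu_-,\mu_+)$. Let $\Lambda\ge0$ be a bounded, continuous and symmetric loss function with convex sublevel sets. For every $\varepsilon>0$ and all estimators $T_n$,
\[
\liminf_{n\to\infty}\ \sup_{|\theta-\theta^*|\le\varepsilon,\ \|\mu-\mu_0\|_\infty\le\varepsilon}
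\E^n_{\theta,\nu^*,\mu}\,\Lambda\big(\sqrt n(T_n-\theta)\big)\ge\E\Lambda(Z),
\]
where $Z\sim\Nor(0,\Gamma_0^{-1})$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
We work along a regular sequence. By [C3], $e_n$ is completely monotone, so
\[
e_n(nx)=\sum_{k\ge0}c_k(1-x)^k,\qquad c_k\ge0,\qquad\sum_{k\ge0}c_k=e_n(0+).
\]
Let $v_n$ be $\nu_n$ plus the terms with $k\le D_n$, and let $u_n(nx)$ be the rest of the series. On $J$,
\begin{equation}\label{eq:taylor}
0\le v_n-\nu_n\le e_n(n\delta_n)\to0,\qquad 0\le u_n\le K(1-\delta_n)^{D_n}\le Kn^{-\log n}.
\end{equation}
Lemma~\ref{lem:mle} therefore applies with $U_n=O(1)$.

Put $\iota_n(x)=\E[1/\lambda^0_{nx}]$ and $r_n^\circ(x)=\E[\dot a_{nx}/\lambda^0_{nx}]/\iota_n(x)$. These functions are uniformly bounded, and $\iota_n$ is bounded away from zero by Jensen's inequality. By Theorem~\ref{thm:ergodic}(ii), $r_n^\circ\to r$ almost everywhere. Let $r_n$ be the componentwise projection of $r_n^\circ$ onto $V$ in $L^2(J,\iota_n\rmd x)$. Polynomials are dense in $L^2[0,1]$, so $\|r_n-r\|_{L^2(J)}\to0$. By \eqref{eq:sieve}, $\|r_n\|_\infty\le\ell_n$.

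Apply \eqref{eq:expansion} to the components of $X_t=\dot a_t-r_n(t/n)$. The left side becomes
\[
\Big(\int_{nJ}\frac{X_t^{\otimes2}}{\lambda^0_t}\rmd t\Big)\Delta\theta+\int_{nJ}\frac{X_t}{\lambda^0_t}w(t/n)\rmd t,
\qquad w=r_n\tr\Delta\theta+\Delta v\in V .
\]
Let $(\phi_j)$ be an orthonormal basis of $V$ in $L^2(J)$. Each integral $\int_{nJ}X_t\phi_j(t/n)/\lambda^0_t\rmd t$ has mean zero, by the choice of $r_n$. Its variance is at most $n\ell_n$, by Theorem~\ref{thm:ergodic}(i). Since $\|w\|_\infty=O_P(\ell_n/\sqrt n)$ and $\dim V\le\ell_n$, the term that contains $w$ is $O_P(\ell_n)$. Thus
\[
\Big(\frac1n\int_{nJ}\frac{X_t^{\otimes2}}{\lambda^0_t}\rmd t\Big)\sqrt n\,\Delta\theta
=\frac1{\sqrt n}\int_{nJ}\frac{X_t}{\lambda^0_t}\rmd M_t+o_P(1).
\]
As $1/\lambda^0_t$ is bounded, we may replace $r_n$ by $r$ in the matrix on the left with an error $o_P(1)$. By Theorem~\ref{thm:ergodic} the matrix tends to $\Gamma_0$. By \eqref{eq:taylor}, so does the predictable variation of the martingale on the right. The martingale central limit theorem completes the proof.
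\end{proof}

\begin{proof}[Proof of (ii)]
The functions $\T\varphi$ with $\varphi\in C_c^\infty(0,\infty)$ are dense in $L^2[0,1]$. To see this, let $w$ be orthogonal to all of them. Then $\int_0^1w(x)(x+y)^{-1-\gamma}\rmd x=0$ for all $y>0$, and expansion in powers of $1/y$ shows that all moments of $w$ vanish. We may therefore choose an $\R^d$-valued $\varphi$ for which the bounded function $\tilde r=\kappa\T\varphi$ is as close to $r$ in $L^2$ as we wish.

For fixed $z\in\R^d$, consider the parameters
\[
\theta_z=\theta^*+z/\sqrt n,\qquad
\mu_z(-s)=\mu_0-(1-\eta^*)\,n^{\gamma-1/2}z\tr\varphi(s/n),\quad s>0 .
\]
They are admissible in the supremum for large $n$. Let $e_z$ be the corresponding excitation from the past. By \eqref{eq:mean} and the uniform continuity of $\varphi$, the mean intensity of the past is
\[
m_z(-s)=\frac{\mu_0}{1-\eta^*}-n^{\gamma-1/2}\{z\tr\varphi(s/n)+o(1)\},
\]
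uniformly in $s$. Insert this in the formula of Proposition~\ref{prop:past}. Replacing $\theta_z$ by $\theta^*$ in that formula costs at most $Kn^{-1/2}\int_t^\infty\bar g$, which is $o(1)$ in $L^2[0,n]$. The $o(1)$ term in $m_z$ is also negligible in that norm, since $\|G\|_{L^2[0,n]}=O(n^{1/2-\gamma})$. Finally, [C4] gives $n^\gamma\int_0^\infty g(nx+s;\theta^*)\varphi(s/n)\rmd s\to\tilde r(x)$ uniformly on $[0,1]$. Together with the coupling in Proposition~\ref{prop:past}, this yields
\begin{equation}\label{eq:mimic}
\E\int_0^n\big\{e_z(t)-e_0(t)+n^{-1/2}z\tr\tilde r(t/n)\big\}^2\rmd t\to0 .
\end{equation}

Let $Q_z$ be the law under which the past has parameters $(\theta^*,\mu_0)$ and the intensity on the window is
\[
\lambda_t^{(z)}=\nu^*(t/n)+e_0(t)-n^{-1/2}z\tr\tilde r(t/n)+a_t(\theta_z).
\]
By \eqref{eq:mimic} and Lemma~\ref{lem:tv}, the total variation distance between $\PP^n_{\theta_z,\nu^*,\mu_z}$ and the restriction of $Q_z$ to the window tends to zero.

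Now work under $Q_0$, given the past, and put $X_t=\partial_\theta a_t(\theta^*)-\tilde r(t/n)$. In the notation of Lemma~\ref{lem:moments},
\[
y_t:=\lambda_t^{(z)}/\lambda_t-1=n^{-1/2}z\tr X_t/\lambda_t+O(\bar a_t/n),
\]
and $\sup_t|y_t|\le\ell_n/\sqrt n$ on the event $\Omega_n$. The moment bounds of that lemma give $\int y_t^2\rmd M_t=o_P(1)$. Hence
\begin{align*}
\log\frac{\rmd Q_z}{\rmd Q_0}&=\int_0^n\log(1+y_t)\rmd N_t-\int_0^ny_t\lambda_t\rmd t\\
&=\frac{z\tr}{\sqrt n}\int_0^n\frac{X_t}{\lambda_t}\rmd M_t-\frac1{2n}\int_0^n\frac{(z\tr X_t)^2}{\lambda_t}\rmd t+o_P(1).
\end{align*}
By Theorem~\ref{thm:ergodic} and the martingale central limit theorem, the family $(Q_z)$ is locally asymptotically normal with information
\[
\tilde\Gamma=\Gamma_0+\int_0^1\iota(x)\{\tilde r(x)-r(x)\}^{\otimes2}\rmd x .
\]
For such a family, the local asymptotic minimax theorem \cite[Theorem~3.11.5]{vw} states that
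\[
\sup_I\ \liminf_{n\to\infty}\ \max_{z\in I}\ \E_{Q_z}\Lambda\big(\sqrt n(T_n-\theta_z)\big)\ge\E\Lambda(\tilde Z),
\qquad\tilde Z\sim\Nor(0,\tilde\Gamma^{-1}),
\]
where $I$ ranges over the finite subsets of $\R^d$. Since $\Lambda$ is bounded, the same inequality holds with $\PP^n_{\theta_z,\nu^*,\mu_z}$ in place of $Q_z$. Letting $\tilde r\to r$ gives the result.
\end{proof}

\begin{remark}
The pasts used in (ii) differ from a stationary one by a smooth perturbation of size $n^{\gamma-1/2}$, which tends to zero. So the bound cannot be avoided by assuming that the past is nearly stationary. The estimator in (i) uses neither $\mu_\pm$ nor the value of $\gamma$.
\end{remark}

\subsection{Minimax estimation of the baseline}

In this subsection the kernel is the generalised Pareto, or Omori, kernel
\begin{equation}\label{eq:pareto}
g(t;\theta)=\eta\gamma c^\gamma(c+t)^{-1-\gamma},\qquad\theta=(\eta,\gamma,c),
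\end{equation}
and $\Theta$ is a compact box in $(0,1)\times(0,\infty)^2$. Conditions [C2] and [C3] are checked in Section~\ref{sec:examples}.

The function $\hat v^n$ estimates the sum of the baseline and the excitation from the past. To separate the two, we collect all baselines that are compatible with it. For a measurable function $\rho:(0,\infty)\to[\mu_-,\mu_+]$, put
\[
E_\theta\rho(x)=\frac1{1-\eta(\theta)}\int_0^\infty g(nx+s;\theta)\rho(s)\rmd s .
\]
Let $\epsilon_n=n^{-1/2}\exp(\sqrt{\log n})$. Let $\mathcal C_n$ be the set of all $\nu$ satisfying [C1] for which, for some such $\rho$,
\[
\|\hat v^n-\nu-E_{\hat\theta^n}\rho\|_{L^2[\delta_n,1]}\le\epsilon_n .
\]
The estimator is the midpoint
\[
\hat\nu^n(x)=\tfrac12\Big\{\inf_{\nu\in\mathcal C_n}\nu(x)+\sup_{\nu\in\mathcal C_n}\nu(x)\Big\},
\]
with $\hat\nu^n=\underline\nu$ if $\mathcal C_n$ is empty. It does not use $\theta^*$.

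\begin{theorem}\label{thm:baseline}
Assume [C1] and \eqref{eq:pareto}. Let $\theta^*=(\eta,\gamma,c)$ be an interior point of $\Theta$ with $\gamma<1/2$, and define $R_n$ by \eqref{eq:rate}. Then $0<\mathcal A_p(\gamma)<\infty$, and the following hold for every $\varepsilon\in(0,1)$, with suprema over all $(\nu,\mu)$ allowed by [C1].
\begin{enumerate}[label=(\roman*)]
\item The estimator $\hat\nu^n$ satisfies
\[
\lim_{n\to\infty}\ \sup_{\nu,\mu}\ \PP^n_{\theta^*,\nu,\mu}\big(\|\hat\nu^n-\nu\|_\infty>(1+\varepsilon)R_n\big)=0 .
\]
\item For every $x\in[0,1]$ and all estimators $T_n$, which may depend on $\theta^*$,
\[
\liminf_{n\to\infty}\ \sup_{\nu,\mu}\ \PP^n_{\theta^*,\nu,\mu}\big(|T_n-\nu(x)|>(1-\varepsilon)R_n\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{theorem}

The proof rests on the following lemma, which says how large a spline can be if the past imitates it to a given accuracy. It is proved in Appendix~\ref{app:extremal}.

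\begin{lemma}\label{lem:modulus}
Let $0<\gamma<1/2$. Then $0<\mathcal A_p(\gamma)<\infty$. With
\[
\omega(\epsilon)=\mathcal A_p(\gamma)\left\{\frac{\pi}{2\log(1/\epsilon)}\right\}^{2\gamma},
\]
the following hold as $\epsilon\to0$ and $\delta\to0$.
\begin{enumerate}[label=(\roman*)]
\item If $s\in\Sp$, $|h|\le1$ and $\|s-\T h\|_{L^2[\delta,1]}\le\epsilon$, then $\|s\|_\infty\le\{1+o(1)\}\omega(\epsilon)$, uniformly in $s$ and $h$.
\item There are polynomials $P$ of degree at most $p$, and functions $h$ with $|h|\le1$ and $h=0$ on $(0,\epsilon)$, such that $\|P-\T h\|_{L^2[0,1]}\le\epsilon$ and $P=\{1+o(1)\}\omega(\epsilon)$ uniformly on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:baseline}]
Put $\kappa=\eta\gamma c^\gamma$ and $\sigma_n=(\mu_+-\mu_-)\kappa n^{-\gamma}/(1-\eta)$. By the definition of $R_n$,
\begin{equation}\label{eq:link}
\sigma_n\,\omega(\epsilon)\sim2R_n\quad\text{whenever}\quad\epsilon=n^{\gamma-1/2+o(1)}.
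\end{equation}
For a bounded function $h$ that vanishes on $(0,c/n)$, the substitution $y=(s+c)/n$ gives
\begin{equation}\label{eq:scale}
\int_0^\infty g(nx+s;\theta^*)\,h\Big(\frac{s+c}n\Big)\rmd s=\kappa n^{-\gamma}\,\T h(x).
\end{equation}

\emph{Proof of (i).} It suffices to treat an arbitrary sequence $(\nu_n,\mu_n)$, and by compactness we may assume that $\nu_n$ converges. By \eqref{eq:mlerate} and \eqref{eq:taylor}, both $|\hat\theta^n-\theta^*|$ and $\|\hat v^n-\nu_n-e(n\,\cdot)\|_{L^2[\delta_n,1]}$ are $O_P(\ell_n/\sqrt n)$. By Proposition~\ref{prop:past}, $\|\tilde e(n\,\cdot)\|_{L^2[0,1]}=O_P(n^{-1/2})$, and $\E e(n\,\cdot)=E_{\theta^*}\rho$ for the admissible function $\rho(s)=(1-\eta)m(-s)$. By [C2], $|E_{\hat\theta^n}\rho-E_{\theta^*}\rho|\le K|\hat\theta^n-\theta^*|$ for every admissible $\rho$.

Since $\ell_n/\sqrt n=o(\epsilon_n)$, two things hold with probability tending to one. First, $\nu_n\in\mathcal C_n$. Second, for any $\nu,\nu'\in\mathcal C_n$ there are admissible $\rho,\rho'$ with
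\[
\|\nu-\nu'-(E_{\theta^*}\rho'-E_{\theta^*}\rho)\|_{L^2[\delta_n,1]}\le3\epsilon_n .
\]
By \eqref{eq:scale}, $E_{\theta^*}\rho'-E_{\theta^*}\rho=\sigma_n\T h$ for some $h$ with $|h|\le1$. Apply Lemma~\ref{lem:modulus}(i) to $(\nu-\nu')/\sigma_n$ with $\epsilon=3\epsilon_n/\sigma_n$. By \eqref{eq:link}, the diameter of $\mathcal C_n$ in the uniform norm is at most $\{2+o(1)\}R_n$. The midpoint is therefore within $\{1+o(1)\}R_n$ of $\nu_n$.

\emph{Proof of (ii).} Take $P$ and $h$ from Lemma~\ref{lem:modulus}(ii) with $\epsilon=n^{\gamma-1/2}/\log n$. The function $h_n(s)=h((s+c)/n)$ vanishes for $s\le2\sqrt n$ when $n$ is large. Let $\bar h_n(s)$ be the average of $h_n$ over $[s,s+\log n]$. Then $|\bar h_n|\le1$, $\bar h_n$ vanishes for $s\le\sqrt n$, and its Lipschitz constant is at most $2/\log n$. Write $g=g(\cdot;\theta^*)$. Since $g$ is decreasing,
\begin{equation}\label{eq:smooth}
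\Big|\int_0^\infty g(t+s)\{\bar h_n(s)-h_n(s)\}\rmd s\Big|\le g(t+\sqrt n)\log n,
\end{equation}
and the right side tends to zero in $L^2(\R_+)$.

Let $\mu_0=(\mu_-+\mu_+)/2$, $\nu_0=(\underline\nu+\bar\nu)/2$ and $\varsigma=1-\varepsilon/2$. For $s>0$ define
\begin{gather*}
m^\pm(-s)=\frac{\mu_0\pm\frac12\varsigma(\mu_+-\mu_-)\bar h_n(s)}{1-\eta},\\
\mu^\pm(-s)=m^\pm(-s)-\int_0^\infty g(u)\,m^\pm(-s-u)\rmd u,
\end{gather*}
and put $\nu^\pm=\nu_0\mp\frac12\varsigma\sigma_nP$. The Lipschitz bound shows that $\mu^\pm-(1-\eta)m^\pm\to0$ uniformly. Hence $(\nu^\pm,\mu^\pm)$ satisfies [C1] for large $n$, and $\mu^\pm\to\mu_0$ pointwise. The past with baseline $\mu^\pm$ has mean intensity exactly $m^\pm$, because $m=\mu^\pm+g*m$ has only one bounded solution.

Let $e^\pm$ be the excitations from these two pasts, built from the same Poisson embedding. By Proposition~\ref{prop:past}, \eqref{eq:scale} and \eqref{eq:smooth},
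\begin{multline*}
\E\int_0^n\big\{\nu^+(t/n)+e^+(t)-\nu^-(t/n)-e^-(t)\big\}^2\rmd t\\
\le2n\sigma_n^2\|P-\T h\|^2_{L^2[0,1]}+o(1)\le\frac K{\log^2n}+o(1).
\end{multline*}
By Lemma~\ref{lem:tv}, the total variation distance between the laws $\PP^n_{\theta^*,\nu^\pm,\mu^\pm}$ tends to zero. By \eqref{eq:link}, $|\nu^+(x)-\nu^-(x)|\sim2\varsigma R_n$, which exceeds $2(1-\varepsilon)R_n$ for large $n$. No value of $T_n$ is within $(1-\varepsilon)R_n$ of both $\nu^+(x)$ and $\nu^-(x)$. The two error probabilities therefore add up to at least $1-o(1)$.
\end{proof}

\begin{remark}
The proof shows that $\mathcal C_n$ is a confidence set whose coverage tends to one uniformly over $(\nu,\mu)$, with half-width at most $\{1+o_P(1)\}R_n$. The constant $\mathcal A_0(\gamma)$ is the reciprocal of a sharp weighted Nikolskii constant, of the kind studied in \cite{dgt} for integer dimensions, with $2\gamma$ in the role of the dimension. At the endpoint $\gamma=1/2$, \eqref{eq:A} with $p=0$ is the extremal problem of H\"ormander and Bernhardsson \cite{hb}. We do not have a closed form for $\mathcal A_p(\gamma)$.
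\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Kernels that satisfy the conditions}

The kernel \eqref{eq:pareto} is the generalised Pareto kernel of \cite{kcd}, with shape $1/\gamma$ and scale $c/\gamma$. It is completely monotone. If $\underline\gamma$ is the smallest tail index in $\Theta$, its derivatives in $\theta$ up to order three are bounded by $K(1+t)^{-1-\underline\gamma/2}$. The integral, the tail and the value at zero determine $\eta$, $\gamma$ and $c$ in turn. The components of $\partial_\theta\log g$ span the independent functions $1$, $\log(c+t)$ and $1/(c+t)$. Thus [C2] and [C3] hold, and [C4] holds when $\gamma<1/2$.

The Pareto model simulated in \cite{kcd} has $\gamma=4$, so it falls under Theorem~\ref{thm:usual}(i). So do the Gamma and Weibull kernels with shapes in a compact subset of $(1,\infty)$, whose derivatives are bounded and decay exponentially. For all of these an unobserved past is asymptotically harmless to the usual estimator.

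\subsection{The loss of information about the kernel}

Let $r_\Sp$ be the projection of $r$ onto $\Sp$ in $L^2(\iota\rmd x)$. With an empty history, the information about $\theta$ is the Schur complement of the baseline block of $\Gamma$, which equals
\[
\Gamma_0+\int_0^1\iota(x)\{r(x)-r_\Sp(x)\}^{\otimes2}\rmd x .
\]
Under [C4], Theorem~\ref{thm:kernel}(ii) shows that an unknown past removes the second term. If $\nu^*$ is constant, then $r$ is constant and this term is zero. The loss is thus an effect of non-stationarity.

The term is not zero for the kernel \eqref{eq:pareto} when $p=1$ and $\nu^*$ is non-constant on some cell. To see this, let $I(v)$ be the mean of $1/\lambda$ for the stationary process with baseline $v$. As $\partial_\eta\lambda=(\lambda-v)/\eta$, the $\eta$-component of $r(x)$ is $\{1/I(\nu^*(x))-\nu^*(x)\}/\eta$. The cluster representation gives $I(v)=\int_0^\infty e^{-v\Psi(z)}\rmd z$ for a function $\Psi(z)\ge z$ that does not depend on $v$. So $I$ is analytic on $(0,\infty)$. If the components of $r$ were in $\Sp$, then $1/I$ would be affine on an interval, and hence on $(0,\infty)$. Jensen's inequality gives $v\le1/I(v)<v/(1-\eta)$, so $vI(v)$ would be a constant larger than $1-\eta$. This is impossible, because $v/\lambda$ is bounded by one and tends to $1-\eta$ in probability as $v\to\infty$.

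\section{Conclusion}\label{sec:conclusion}

For power-law kernels, whether the past can be ignored depends on which side of $1/2$ the tail index lies. Above $1/2$, the empty-history limit remains valid. Below $1/2$, a completely monotone kernel can still be estimated efficiently at the usual rate, provided the baseline model is enlarged. For the Omori kernel, the baseline itself can be recovered only to accuracy $R_n$, however few parameters describe it on the window. The results are asymptotic, and we have not studied finite samples. The efficiency bound at $\gamma=1/2$, and the exact baseline error for other heavy-tailed kernels, are not determined here.

\appendix

\section{Preparation of proofs}\label{app:prep}

In this appendix $N$ is a Hawkes process on $\R$ with kernel $g=g(\cdot;\theta)$ and a deterministic baseline $b$ with $0\le b\le K$. An empty history corresponds to $b=0$ on $(-\infty,0)$. We use two standard constructions. In the first \cite{ho}, $N$ is a superposition of independent clusters $C$ whose roots form a Poisson process of intensity $b$. The size $|C|$ is the total progeny of a Poisson($\eta$) branching process, so it has an exponential moment, uniformly in $\theta$. In the second \cite{bm}, called Poisson embedding, $N$ counts the points of a planar Poisson process that lie below the graph of $\lambda$.

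Let $\psi=\sum_{k\ge1}g^{*k}$, so that $\|\psi\|_1=\eta/(1-\eta)$. The map $\theta\mapsto\psi$ is continuous into $L^1$. The mean intensity is
\begin{equation}\label{eq:mean}
m=b+\psi*b .
\end{equation}
Iterating $\lambda-m=g*\rmd M+g*(\lambda-m)$, as in \cite{bdhm}, gives for $f\in L^1\cap L^2$
\begin{equation}\label{eq:rep}
\int f\rmd N-\int fm\rmd t=\int\mathcal Rf\rmd M,\qquad
\mathcal Rf(s)=f(s)+\int_0^\infty f(s+u)\psi(u)\rmd u .
\end{equation}
On $L^2$, the operator $\mathcal R$ has norm at most $1/(1-\eta)$ and its inverse has norm at most $1+\eta<2$. For a constant baseline $b\ge\underline\nu$ it follows that
\begin{equation}\label{eq:varlow}
\Var\int f\rmd N\ge\underline\nu\,\|f\|_2^2/4 .
\end{equation}

\begin{lemma}\label{lem:moments}
The variables $\bar a_t=\int_{(-\infty,t)}\bar g(t-s)\rmd N_s$ have moments of every order, bounded uniformly in $t$, $b$ and $\theta$. If the history is empty, there is an event $\Omega_n$ with $\PP(\Omega_n)\to1$ on which $\sup_{t\le n}\bar a_t\le K\log n$ and $N[0,n]\le Kn\log n$.
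\end{lemma}

\begin{proof}
Let $I$ be an interval of length one, and let $C$ be rooted at zero. Then $\int C(I-u)\rmd u=|C|$, so for small $\epsilon>0$,
\[
\log\E e^{\epsilon N(I)}=\int b(u)\,\E\big[e^{\epsilon C(I-u)}-1\big]\rmd u\le K\epsilon\,\E\big[|C|e^{\epsilon|C|}\big]\le K .
\]
Also $\bar a_t\le\sum_{k\ge0}\bar g(k)N[t-k-1,t-k)$ and $\sum_k\bar g(k)<\infty$. Minkowski's inequality gives the moments. For $\Omega_n$, take the event that $N[k,k+1]\le K\log n$ for all integers $0\le k\le n$, with $K$ large.
\end{proof}

\begin{lemma}\label{lem:coupling}
Let processes with parameters $(b,\theta)$ and $(b',\theta')$ be built from the same Poisson embedding. Then
\[
\E|\lambda_t-\lambda'_t|\le|b-b'|(t)+(\psi*|b-b'|)(t)+K|\theta-\theta'| .
\]
\end{lemma}

\begin{proof}
The function $D(t)=\E|\lambda_t-\lambda'_t|$ is bounded, and it is the mean density of the points that belong to only one of the two processes. Hence $D\le|b-b'|+K|\theta-\theta'|+g*D$. Iterate this inequality.
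\end{proof}

\begin{lemma}\label{lem:tv}
Let $b,b'\ge\underline\nu/2$ be bounded random functions on $[0,n]$, defined on one probability space. Consider two point processes on $[0,n]$ that, given these functions, have intensities $b(t)+a_t(\theta)$ and $b'(t)+a_t(\theta)$. The squared total variation distance between their laws is at most $\underline\nu^{-1}\E\int_0^n(b-b')^2\rmd t$.
\end{lemma}

\begin{proof}
Given $(b,b')$, the Kullback--Leibler divergence is the expected integral of $\lambda\log(\lambda/\lambda')-\lambda+\lambda'$. This integrand is at most $(\lambda-\lambda')^2/\lambda'\le2(b-b')^2/\underline\nu$. Apply Pinsker's inequality and average over $(b,b')$.
\end{proof}

\section{Technical lemmas and proofs of main results}\label{app:tech}

\subsection*{Proof of Theorem~\ref{thm:ergodic}}

(i) The integral $F=\int\phi(t)\Phi(Y_t)\rmd t$ is a functional of the Poisson process of rooted clusters. The Poincar\'e inequality \cite[Theorem~18.7]{lp} bounds its variance by
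\[
\int b(u)\,\E\big[(D_{u,C}F)^2\big]\rmd u,
\]
where $D_{u,C}F$ is the change in $F$ when an independent cluster $C$ is added with root at $u$. This addition changes $Y_t$ by at most $K\ch(t-u)$, where $\ch(t)=\sum_{s\in C,\,s<t}\bar g(t-s)$ satisfies $\|\ch\|_1+\|\ch\|_\infty\le K|C|$. For some $k$, it therefore changes $\Phi(Y_t)$ by at most $K(1+\bar a_t)^k|C|^k\ch(t-u)$. By the Cauchy--Schwarz inequality,
\[
(D_{u,C}F)^2\le K|C|^{2k+1}\int\phi(t)^2(1+\bar a_t)^{2k}\ch(t-u)\rmd t .
\]
Integrating over $u$ and using Lemma~\ref{lem:moments} gives $\Var F\le K\,\E[|C|^{2k+2}]\int\phi^2\rmd t$.

(ii) Boundedness follows from Lemma~\ref{lem:moments}. Let $x$ be interior to a cell, and shift time by $nx$. The shifted baseline is bounded and converges pointwise to $\nu^*(x)$. Couple the shifted process with the stationary process that defines $\E_x$. By Lemma~\ref{lem:coupling} and dominated convergence, the mean density $D_n$ of the points where they differ is bounded and tends to zero pointwise. The $L^1$ distance between the two stochastic integrals is at most
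\[
K\|f_n-f\|_1+K\int_0^\infty\bar g(s)D_n(-s)\rmd s\to0 .
\]
Lemma~\ref{lem:moments} supplies uniform integrability, so the means converge.

In the final assertion, the mean converges by (ii) and the variance is $O(1/n)$ by (i). \qed

\subsection*{Proof of Proposition~\ref{prop:past}}

The statements about $m$ and $\E e$ follow from \eqref{eq:mean}. By \eqref{eq:rep}, $\tilde e(t)=\int_{(-\infty,0)}k_\theta(t,s)\rmd M_s$, where $k_\theta(t,\cdot)$ is the image under $\mathcal R$ of $g(t-\cdot;\theta)1_{(-\infty,0)}$. Since $t\bar g(t)$ is bounded,
\[
\int_0^\infty\!\int_{-\infty}^0k_\theta(t,s)^2\rmd s\rmd t\le K\int_0^\infty t\,\bar g(t)^2\rmd t<\infty .
\]
This proves the second moment bound. The same estimate, with $|g(\cdot;\theta)-g(\cdot;\theta')|\le K|\theta-\theta'|\bar g$ and the continuity of $\psi$, shows that $\theta\mapsto k_\theta$ is continuous into $L^2$.

Under the common embedding, the difference of the two compensated processes has predictable variation $|\lambda^n_s-\lambda_s|\rmd s$. Hence
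\[
\E\int_0^\infty(\tilde e_n-\tilde e)^2\rmd t\le K\|k_{\theta_n}-k_{\theta^*}\|_2^2+2\iint k_{\theta^*}(t,s)^2\,\E|\lambda^n_s-\lambda_s|\rmd s\rmd t .
\]
The last term tends to zero by Lemma~\ref{lem:coupling} and dominated convergence. \qed

\subsection*{Proof of Lemma~\ref{lem:mle}}

All time integrals, norms and distances are over $nJ$, and we regard elements of $V$ as functions of $t=nx$ where convenient. Write $\vartheta=(\theta,v)$ and $\vartheta_n=(\theta_n,v_n)$. Let $\hat\vartheta$ be the estimator, $\hat\lambda=\lambda(\hat\vartheta)$ and $|\Delta|=|\Delta\theta|+\|\Delta v\|_\infty$. The true intensity is $\lambda=\lambda^0+u_n$, and $\vartheta_n$ belongs to the parameter set for large $n$.

\emph{Step 1: the fitted intensity.} Put
\begin{align*}
Z(\vartheta)&=\int\log\frac{\lambda_t(\vartheta)}{\lambda_t}\rmd N_t-\int\{\lambda_t(\vartheta)-\lambda_t\}\rmd t,\\
\mathcal H(\vartheta)&=\int\big\{\sqrt{\lambda_t(\vartheta)}-\sqrt{\lambda_t}\big\}^2\rmd t .
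\end{align*}
The variable $\exp\{(Z+\mathcal H)/2\}$ is the terminal value of the stochastic exponential of $\int\{\sqrt{\lambda_t(\vartheta)/\lambda_t}-1\}\rmd M_t$. Its mean is therefore at most one. By \eqref{eq:sieve}, the parameter set has an $n^{-2}$-net with at most $e^{\ell_n}$ points in the norm $|\theta|+\|v\|_\infty$. On $\Omega_n$, the function $Z+\mathcal H$ has Lipschitz constant at most $n\ell_n$. Markov's inequality and a union bound give $\sup_\vartheta(Z+\mathcal H)\le\ell_n$ with probability tending to one.

By the definition of the estimator and the inequality $\log(1+y)\le y$,
\[
-Z(\hat\vartheta)\le-Z(\vartheta_n)\le\int\frac{u_n}{\lambda^0}\rmd M+\int\frac{u_n^2}{\lambda^0}\rmd t=O_P(U_n).
\]
Hence $\mathcal H(\hat\vartheta)=O_P(\ell_nU_n)$. On $\Omega_n$ all intensities are at most $K\log n$, so
\begin{equation}\label{eq:fit}
\|\hat\lambda-\lambda^0\|_2^2\le\ell_n\mathcal H(\hat\vartheta)+2U_n=O_P(\ell_nU_n).
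\end{equation}

\emph{Step 2: the parameters.} Let $\mathcal F$ consist of the functions
\[
\int_0^1z\tr\partial_\theta g\big(\cdot;\theta+s(\theta'-\theta)\big)\rmd s,
\qquad\theta,\theta'\in\Theta,\quad|z|=1,\quad\theta'-\theta=|\theta'-\theta|z .
\]
By [C2], $\mathcal F$ is compact in the norm $\sup_t|f(t)|/\bar g(t)$, and none of its members vanishes almost everywhere. Thus $\inf_{\mathcal F}\|f\|_{L^2(\R_+)}>0$.

Fix $f\in\mathcal F$, and put $Y^f_t=\int_{[0,t)}f(t-s)\rmd N_s$ and $Y^\circ=Y^f-\E Y^f$. Let $\Pi$ be the orthogonal projection onto the deterministic space spanned by $V$ and $\E Y^f$. Then
\[
\dist(Y^f,V)^2\ge\|Y^\circ\|_2^2-\|\Pi Y^\circ\|_2^2 .
\]
Applying Theorem~\ref{thm:ergodic}(i) to an orthonormal basis gives $\E\|\Pi Y^\circ\|_2^2\le\ell_n$. Next apply that theorem with $y_n(t)=\E Y^f_t$. Together with \eqref{eq:varlow}, it shows that $\|Y^\circ\|_2^2/n$ converges in probability to a limit of at least $5c_0^2$, where $c_0>0$ does not depend on $f$. So $\dist(Y^f,V)\ge2c_0\sqrt n$ with probability tending to one.

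We have $|Y^f-Y^{f'}|\le\bar a\,\sup|f-f'|/\bar g$. By Theorem~\ref{thm:ergodic}, $\|\bar a\|_2\le K\sqrt n$ with probability tending to one. A finite net in $\mathcal F$ now gives
\[
\PP\Big(\inf_{f\in\mathcal F}\dist(Y^f,V)\ge c_0\sqrt n\Big)\to1 .
\]
Since $\hat\lambda-\lambda^0=\Delta v+|\Delta\theta|Y^f$ for some $f\in\mathcal F$, \eqref{eq:fit} yields $n|\Delta\theta|^2=O_P(\ell_nU_n)$. The same identity then gives $\int\Delta v(t/n)^2\rmd t=O_P(\ell_nU_n)$. With \eqref{eq:sieve}, this proves \eqref{eq:mlerate}.

\emph{Step 3: the score equation.} Put $X_t(\theta)=z\tr\partial_\theta a_t(\theta)+\rho_n(t/n)$. The derivative of $\mathcal L^n$ in the direction $(z,\rho_n)$ is
\[
S(\vartheta)=\int\frac{X_t(\theta)}{\lambda_t(\vartheta)}\rmd N_t-\int X_t(\theta)\rmd t .
\]
By \eqref{eq:mlerate}, with probability tending to one $\hat\vartheta$ is an interior point, and then $S(\hat\vartheta)=0$. Since $\rmd N=\rmd M+(\lambda^0+u_n)\rmd t$, the value $S(\vartheta_n)$ is the sum of the two integrals on the right of \eqref{eq:expansion}. The derivative of $S$ at $\vartheta_n$ in the direction $(\Delta\theta,\Delta v)$ is
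\[
-\int\frac{X}{\lambda^0}(\dot a\tr\Delta\theta+\Delta v)\rmd t+\int Q\rmd M+\int Qu_n\rmd t,
\]
where
\[
Q=\frac{z\tr\partial_\theta^2a(\theta_n)\,\Delta\theta}{\lambda^0}-\frac{X(\dot a\tr\Delta\theta+\Delta v)}{(\lambda^0)^2}.
\]
Expand $\Delta v$ in an orthonormal basis of $V$ in $L^2(J)$. Then $\int Q\rmd M$ is a linear combination of at most $\ell_n$ martingale integrals, each with second moment at most $n\ell_n$, and the coefficients are at most $|\Delta|$. So it is $O_P(\ell_n\sqrt n\,|\Delta|)$. On $\Omega_n$ we have $|\int Qu_n\rmd t|\le\ell_n|\Delta|\sqrt{nU_n}$, and the second-order Taylor remainder of $S$ is at most $n\ell_n|\Delta|^2$. By \eqref{eq:mlerate}, all three quantities are $O_P(\ell_nU_n)$. This proves \eqref{eq:expansion}. \qed

\section{The extremal problem}\label{app:extremal}

This appendix proves Lemma~\ref{lem:modulus}. Put $L=\log(1/\epsilon)$. We use the following classical fact \cite[Chapter~6]{boas}: an entire function of exponential type at most $\tau$ that is integrable on $\R$ has Fourier transform supported in $[-\tau,\tau]$. Its modulus at $z$ is then at most $(\tau/\pi)e^{\tau|\Im z|}$ times its $L^1$ norm.

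Applying this to $f(z)\sin(z)/z$ at the origin gives $\mathcal A_p(\gamma)\ge\pi/2$. The class $\mathcal E_p$ contains a Schwartz function $f_0$: take an even, smooth Fourier transform supported in $[-1,1]$ with the required moments. Hence $\mathcal A_p(\gamma)<\infty$.

To each real $w\in L^2[0,1]$ we associate the transform
\[
W(u)=\int_0^1w(x)(1+xu)^{-1-\gamma}\rmd x,
\]
which is analytic off $(-\infty,-1]$. Its $j$th Taylor coefficient at zero is $\binom{-1-\gamma}{j}\int_0^1x^jw\rmd x$. Fubini's theorem and the substitution $y=1/u$ give
\begin{equation}\label{eq:dual}
\int_0^1w\,\T h\rmd x=\int_0^\infty h(1/u)\,W(u)\,u^{\gamma-1}\rmd u .
\end{equation}
The map $u=\sinh^2\zeta$ identifies analytic functions on $\mathbb C\setminus(-\infty,-1]$ with even analytic functions on the strip $|\Im\zeta|<\pi/2$. Moreover,
\begin{equation}\label{eq:strip}
\int_0^\infty|W(u)|u^{\gamma-1}\rmd u=\int_\R|W(\sinh^2\zeta)|\,|\sinh\zeta|^{2\gamma-1}\cosh\zeta\rmd\zeta .
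\end{equation}
Finally, let $q(\zeta)=1-(1-e^{-\zeta^2})^{p+1}$. Then $q(\zeta)=1+O(\zeta^{2p+2})$, $0\le q\le1$ on $\R$, and $|q(\zeta)|\le Ke^{-(\Re\zeta)^2}$ on the closed strip.

\subsection*{Proof of Lemma~\ref{lem:modulus}(i)}

\emph{Step 1: polynomials, with $\delta=0$.} Let $P(x)=\sum_{k\le p}P_kx^k$ satisfy $\|P-\T h\|_{L^2[0,1]}\le\epsilon$. We show that
\begin{equation}\label{eq:coef}
|P_0|\le\{1+o(1)\}\omega(\epsilon),\qquad P_k=o(\omega(\epsilon))\quad(1\le k\le p).
\end{equation}
Fix $f\in\mathcal E_p$ with a finite integral in \eqref{eq:A}. The entire function $\{f(z)-1\}/z^2$ is integrable on $\R$, so $|f(z)|\le K(1+|z|^2)e^{|\Im z|}$. Put $\tau=(2/\pi)(L-4\log L)$, and for $0\le k\le p$ define $W_k$ by
\[
W_k(\sinh^2\zeta)=\sinh^{2k}(\zeta)\,q(\zeta)\,f(\tau\zeta).
\]
Then $W_k(u)=u^k\{1+O(u^{p+1})\}$ at zero, and $W_k$ has continuous boundary values on each side of the slit. Since $|\sinh^2\zeta|\le e^{2|\Re\zeta|}$,
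\[
|W_k(u)|\le K\Xi\,(1+|u|)^{-3},\qquad\Xi=\tau^2e^{\pi\tau/2}\le\epsilon^{-1}L^{-2}.
\]
Cauchy's formula along the slit, parametrised by $-1/x$, gives
\[
W_k(u)=\int_0^1\frac{w_k^\circ(x)}{1+xu}\rmd x,\qquad
w_k^\circ(x)=-\frac{\Im W_k(-1/x+i0)}{\pi x},
\]
and $|w_k^\circ(x)|\le K\Xi x^2$. Comparing power series shows that
\[
\frac1{1+xu}=\gamma\int_0^1(1-t)^{\gamma-1}(1+txu)^{-1-\gamma}\rmd t .
\]
Hence $W_k$ is the transform of
\[
w_k(y)=\gamma\int_y^1(x-y)^{\gamma-1}x^{-\gamma}w_k^\circ(x)\rmd x,
\]
and $|w_k|\le K\Xi$. Reading off Taylor coefficients, we get $\int_0^1w_kP\rmd x=P_k/\binom{-1-\gamma}k$. By \eqref{eq:dual},
\[
\Big|P_k\Big/\binom{-1-\gamma}k\Big|\le\int_0^\infty|W_k(u)|u^{\gamma-1}\rmd u+KL^{-2}.
\]
By \eqref{eq:strip}, the integral equals $\tau^{-2\gamma}\int_\R|f(z)||z|^{2\gamma-1}\chi_k(z/\tau)\rmd z$, where
\[
\chi_k(\zeta)=q(\zeta)\sinh^{2k}(\zeta)\Big(\frac{\sinh\zeta}\zeta\Big)^{2\gamma-1}\cosh\zeta .
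\]
Each $\chi_k$ is bounded and continuous, with $\chi_0(0)=1$ and $\chi_k(0)=0$ for $k\ge1$. Also $\tau\sim2L/\pi$ and $L^{-2}=o(\omega(\epsilon))$. Use dominated convergence, and then let $f$ approach the infimum in \eqref{eq:A}. This proves \eqref{eq:coef}.

\emph{Step 2: polynomials, with $\delta>0$.} Substitute $x=\delta+(1-\delta)x'$. Then $\T h(x)=(1-\delta)^{-\gamma}\T h_1(x')$, where $h_1(y)=h((1-\delta)y-\delta)$ and $h$ is extended by zero. Step 1 applies, with tolerance $2\epsilon$, to $(1-\delta)^\gamma P$ as a polynomial in $x'$. For small $\delta$, the points $x\in[0,1]$ have $|x'|\le1$. So \eqref{eq:coef} gives $\|P\|_\infty\le\{1+o(1)\}\omega(\epsilon)$.

\emph{Step 3: splines.} Let $x_0\in(0,1)$ be a common endpoint of two cells. The function $\T h$ is analytic and bounded by $K$ on the disc $|x-x_0|\le x_0/2$. Let $Q$ be its Taylor polynomial of degree $D=\lceil2L\rceil$ at $x_0$. Then $|\T h-Q|\le K2^{-D}\le K\epsilon$ for $|x-x_0|\le x_0/4$. On a fixed short interval on either side of $x_0$, the function $Q-s$ is thus a polynomial of degree at most $D$ with $L^2$ norm at most $K\epsilon$. Its maximum there is at most $KD\epsilon$, by the Legendre expansion. By Markov's inequality for polynomials, its derivatives of order at most $p$ are bounded by $KD^{2p+1}\epsilon$.

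Since $Q$ is smooth at $x_0$, the jumps of $s$ and of its derivatives at $x_0$ obey the same bound. Therefore $s$ is uniformly within $K\epsilon L^{2p+1}$ of a single polynomial $P$ of degree at most $p$. Apply Step 2 to $P$ with a tolerance $\epsilon'$ of that order. As $\omega(\epsilon')\sim\omega(\epsilon)$ and $\epsilon'=o(\omega(\epsilon))$, the result follows. \qed

\subsection*{Proof of Lemma~\ref{lem:modulus}(ii)}

\emph{Step 1: a lower bound for the dual problem.} Suppose that
\begin{equation}\label{eq:wcond}
\int_0^1w\rmd x=1,\qquad\int_0^1x^jw\rmd x=0\quad(1\le j\le p),\qquad\|w\|_2\le1/\epsilon .
\end{equation}
We show that, uniformly over such $w$,
\begin{equation}\label{eq:duallow}
\int_0^{1/\epsilon}|W(u)|u^{\gamma-1}\rmd u\ge\{1-o(1)\}\omega(\epsilon).
\end{equation}
Put $F(\zeta)=q(\zeta)W(\sinh^2\zeta)$. This function is even, real on $\R$, and equal to $1+O(\zeta^{2p+2})$ at zero. Fix $0<\sigma<\pi/2$ and $\varsigma>0$; constants may depend on them.

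For $|\Im\zeta|\le\sigma$, the number $\cosh^2\zeta$ has modulus at least $\cos^2\sigma$ and argument in $[-2\sigma,2\sigma]$. Projecting onto the line that bisects this argument gives
\[
|1+x\sinh^2\zeta|=|1-x+x\cosh^2\zeta|\ge\cos^3\sigma,\qquad0\le x\le1 .
\]
Hence $|F(\zeta)|\le K\epsilon^{-1}e^{-(\Re\zeta)^2}$ for $|\Im\zeta|\le\sigma$. By shifting the contour, the Fourier transform $\hat F(\xi)$ and its first two derivatives are bounded by $K\epsilon^{-1}e^{-\sigma|\xi|}$.

Let $\tau_1=(1+\varsigma)L/\sigma$ and $\tau_2=(1+\varsigma)\tau_1$. Let $\varrho$ be a smooth even function that equals one on $[-1,1]$ and vanishes outside $[-1-\varsigma,1+\varsigma]$. Define $F_1$ by $\hat F_1(\xi)=\varrho(\xi/\tau_1)\hat F(\xi)$. Then $F_1$ is even, real on $\R$, and entire of exponential type at most $\tau_2$. The Fourier transform of $F-F_1$ is supported in $|\xi|\ge\tau_1$, and $\epsilon^{-1}e^{-\sigma\tau_1}=\epsilon^\varsigma$. It follows that
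\[
|F(\zeta)-F_1(\zeta)|\le\frac{K\epsilon^{\varsigma/2}}{1+\zeta^2}\quad(\zeta\in\R),\qquad
|(F-F_1)^{(j)}(0)|\le K\epsilon^{\varsigma/2}\quad(j\le2p).
\]
We can therefore choose $c_k=O(\epsilon^{\varsigma/2})$ so that $F_1(z/\tau_2)+\sum_{k\le p}c_kz^{2k}f_0(z)$ belongs to $\mathcal E_p$. By \eqref{eq:A},
\[
\mathcal A_p(\gamma)\le\tau_2^{2\gamma}\int_\R|F(\zeta)|\,|\zeta|^{2\gamma-1}\rmd\zeta+o(1).
\]
The range $|\zeta|>L/2$ contributes at most $K\epsilon^{-1}e^{-L^2/4}$ to the integral. On the remaining range, $\sinh^2\zeta\le1/\epsilon$. Moreover $q(\zeta)|\zeta|^{2\gamma-1}\le|\sinh\zeta|^{2\gamma-1}\cosh\zeta$, because $1\le\sinh(\zeta)/\zeta\le\cosh\zeta$. By the substitution in \eqref{eq:strip},
\[
\mathcal A_p(\gamma)\le\Big\{\frac{(1+\varsigma)^2L}\sigma\Big\}^{2\gamma}\int_0^{1/\epsilon}|W(u)|u^{\gamma-1}\rmd u+o(1).
\]
Letting $\sigma\uparrow\pi/2$ and $\varsigma\downarrow0$ proves \eqref{eq:duallow}.

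\emph{Step 2: separation.} Let $\mathcal K$ be the set of all functions $\T h+\phi$ with $|h|\le1$, $h=0$ on $(0,\epsilon)$ and $\|\phi\|_{L^2[0,1]}\le\epsilon$. It is convex. It is weakly compact in $L^2[0,1]$, because \eqref{eq:dual} shows that $\T$ is continuous from the weak-$*$ topology of $L^\infty$ to the weak topology of $L^2$.

Fix $\varsigma\in(0,1)$, and put $b=(1-\varsigma)\omega(\epsilon)$. Suppose that $\mathcal K$ contains no polynomial $P$ of degree at most $p$ with $P(0)=b$. These polynomials form a closed affine subspace. By the Hahn--Banach theorem, some $w\in L^2[0,1]$ separates it strictly from $\mathcal K$. This $w$ must be orthogonal to $x,\dots,x^p$, and by \eqref{eq:dual},
\[
\int_0^{1/\epsilon}|W(u)|u^{\gamma-1}\rmd u+\epsilon\|w\|_2<b\int_0^1w\rmd x .
\]
The right side is positive, so we may normalise $\int_0^1w\rmd x=1$. For small $\epsilon$ we have $b\le1$, so \eqref{eq:wcond} holds, and the last inequality contradicts \eqref{eq:duallow}.

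Thus, for each $\varsigma$ and all small $\epsilon$, there is an admissible pair $(P,h)$ with $P(0)=(1-\varsigma)\omega(\epsilon)$. Let $\varsigma\to0$ slowly with $\epsilon$. By \eqref{eq:coef}, $P-P(0)=o(\omega(\epsilon))$ uniformly on $[0,1]$, which completes the proof. \qed

% Typesetting note: \ch, used in the proof of Theorem 3.1, stands for \chi.
% Add \newcommand{\ch}{\chi} to the preamble before compiling.
\end{document}
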